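# On the Limit Distribution of the Re-weighted Nadaraya-Watson Estimator

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of De Gooijer and Zerom on the bias and asymptotic normality of the re-weighted Nadaraya-Watson (RNW) conditional density estimator. Because its weights are positive, the estimator agrees, up to a negligible factor, with an ordinary kernel density estimator. The limit law of the latter follows from a telescoping sum, without blocking. We assume strong mixing with $\alpha(j)=o(j^{-2})$, bandwidths with $nh^2\to\infty$ and $nh^6\to c\in[0,\infty)$, and the kernel, smoothness and joint density conditions of the original theorem. The design density is taken to be bounded. The original leaves this implicit, and an example shows that it cannot be omitted.

*Key Words and Phrases:* $\alpha$-mixing, central limit theorem, conditional density, empirical likelihood, RNW.

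## 1 Introduction

Consider a strictly stationary sequence $\{(X_i,Y_i);\ i\ge1\}$ in $\mathbb R^2$. Write $g$ for the density of $X_i$, and $f(y|x)$ for the conditional density of $Y_i$ given $X_i=x$. Adapting a construction of HALL, WOLFF and YAO (1999), DE GOOIJER and ZEROM (2003) estimated $f(y|x)$ by a re-weighted Nadaraya-Watson smoother, which is never negative. Their Theorem 1 states that, under strong mixing, it is asymptotically normal with the bias and variance of the local linear smoother of FAN, YAO and TONG (1996).

**A motivating calculation:** With bandwidth $h$, the estimator smooths in two directions and fluctuates on the scale $(nh^2)^{-1/2}$. Its weights and its denominator, however, involve only the $X_i$. They are smoothed in one direction, and their fluctuations are of smaller order. It should therefore be possible to replace them by non-random quantities at the outset. Since every term of the estimator is nonnegative, a small relative error in each weight causes only a small relative error in the estimate.

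The purpose of this paper is to turn that observation into a complete proof. After the replacement, the bias is a single non-random integral, and the central limit theorem concerns a sum of small nonnegative variables.

The original proof expands a Lagrange multiplier, decomposes the error into three terms, computes the variance of a dependent sum with Davydov's inequality, and then uses large and small blocks. None of these steps is needed here. WANG and XIONG (2023) announce a generalization of the theorem by another method; we know that paper only from its abstract. For related estimators with censored data, XIONG and OU (2019) also use blocks. They remove Kaplan-Meier weights by a relative error bound similar to ours.

Avoiding blocks is not a new idea. Our telescoping argument is a characteristic function form of the Lindeberg method of RIO (1995) and COULON-PRIEUR and DOUKHAN (2000). It is closest to BARDET, DOUKHAN, LANG and RAGACHE (2008, Lemma 3 and Section 4.3), and it recalls the inequality of NEWMAN (1980). See also EL MACHKOURI (2011) and NEUMANN (2013). What we believe to be new is the reduction of the RNW estimator to a fixed tilted kernel, and the short argument that this permits. No central limit theorem is quoted in the proof.

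Section 2 defines the estimator and its replacement. Section 3 states the theorem and compares its conditions with the original ones, and Section 4 concludes. The proofs are in the Appendix.

## 2 Methods

### 2.1 *The RNW estimator*

Fix a point $(x,y)$, a symmetric probability density $K$ and a bandwidth $h=h_n$. Put

$$U_i=\frac{X_i-x}{h},\qquad V_i=\frac{Y_i-y}{h},\qquad v(u)=uK(u),\qquad r=(nh^2)^{1/2}.$$

Following the empirical likelihood principle of OWEN (1988), let $\tau_1,\dots,\tau_n$ maximize $\sum_i\log\tau_i$ subject to

$$\tau_i>0,\qquad \sum_{i=1}^n\tau_i=1,\qquad \sum_{i=1}^n\tau_i\,v(U_i)=0. \tag{1}$$

The RNW estimator is

$$\hat f(y|x)=\frac{\sum_{i=1}^n\tau_iK(U_i)K(V_i)}{h\sum_{i=1}^n\tau_iK(U_i)}. \tag{2}$$

It may be given any value when the weights do not exist or the denominator vanishes. The proof shows that this has probability tending to zero.

### 2.2 *A non-random re-weighting*

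Let $g_n(u)=g(x+hu)$, so that $U_i$ has density $hg_n$. We shall find numbers $\lambda_n\to0$ that solve the population form of the last constraint in (1), namely

$$\int uK_n(u)g_n(u)\,du=0,\qquad\text{where}\quad K_n=\frac{K}{1+\lambda_nv}. \tag{3}$$

With $D_n=\int K_ng_n$, the replacement for (2) is

$$\tilde f=\frac1{nh^2D_n}\sum_{i=1}^nK_n(U_i)K(V_i). \tag{4}$$

This is a bivariate kernel density estimator with a non-random kernel.

## 3 Asymptotic behaviour

Let $\mathcal F_a^b$ be the $\sigma$-field generated by $(X_i,Y_i)$, $a\le i\le b$. Set $\alpha(0)=1$ and, for $j\ge1$,

$$\alpha(j)=\sup\{|P(A\cap B)-P(A)P(B)|:\ k\ge1,\ A\in\mathcal F_1^k,\ B\in\mathcal F_{k+j}^\infty\}.$$

We write $f^{(i,j)}=\partial^{i+j}f(y|x)/\partial x^i\partial y^j$, $k_1=\int u^2K(u)\,du$ and $k_2=\int K^2(u)\,du$. The letter $C$ denotes constants that do not depend on $n$ or on the indices of summation. The conditions are as follows.

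**B.1** $K$ is a bounded symmetric probability density, $|u|K(u)\to0$ as $|u|\to\infty$, and $k_1<\infty$.

**B.2** (i) $g$ is bounded, and is continuous and positive at $x$.
(ii) $f^{(2,0)}$ exists near $(x,y)$ and is continuous at that point, and $f^{(0,2)}(y|x)$ exists.

**B.3** The conditional density of $(Y_1,Y_j)$ given $(X_1,X_j)$ is at most $C$, for every $j>1$.

**B.4** $h\to0$ and $nh^2\to\infty$.

**B.5** $\alpha(j)=o(j^{-2})$.

THEOREM 1. *Let Conditions* B.1–B.5 *hold, let $nh^6\to c\in[0,\infty)$, and put*

$$\mathrm{Bias}=\tfrac12k_1h^2\{f^{(2,0)}(y|x)+f^{(0,2)}(y|x)\},\qquad \sigma^2=\frac{k_2^2f(y|x)}{g(x)}.$$

*Then, as $n\to\infty$,*

*(i)* $\hat f(y|x)-f(y|x)=\mathrm{Bias}+O_p((nh^2)^{-1/2})$;

*(ii)* $(nh^2)^{1/2}\{\hat f(y|x)-f(y|x)-\mathrm{Bias}\}\xrightarrow{D}\mathcal N(0,\sigma^2)$.

REMARK 1. De Gooijer and Zerom obtain these conclusions for $c\ne0$ under their Conditions A.1–A.6. Our B.1, B.3 and B.4 are their A.1, A.3 and A.4. Their A.5(ii) asks that $\sum_jj^a\alpha^\delta(j)<\infty$ for some $0<\delta<1$ and $a>\delta$. Since $\alpha$ is nonincreasing, this gives $m^{1+a}\alpha^\delta(m)\le C$. As $(1+a)/\delta>2$, Condition B.5 follows. Their A.5(i) and A.6 are not needed. Their proof also uses $g'(x)$ and a bound on the joint density of $(X_1,X_j)$, and ours uses neither.

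REMARK 2. Condition B.2 is a local form of their A.2, with two tacit requirements written out. The first is the existence of $f^{(0,2)}(y|x)$, without which the bias is undefined. The second is the boundedness of $g$. Their A.2(i) takes $g$ to be continuous and bounded away from zero, necessarily on its support. If the support is an interval, it is then compact, and $g$ is bounded. For arbitrary supports boundedness has to be assumed, since the theorem is false without it (Section 4). If $K$ has compact support, only the values of $g$ near $x$ enter the proof, and the assumption can be dropped.

## 4 Concluding remarks

The condition on $nh^6$ is used only in the last lines of the proof. Under B.1–B.5 alone, the Appendix shows that $r\{\hat f(y|x)-E\tilde f\}\to\mathcal N(0,\sigma^2)$ in distribution, with $E\tilde f=f(y|x)+\mathrm{Bias}+o(h^2)$.

We close with the example promised in Remark 2, which plays no part in the proof. Take independent observations, $x=y=0$ and $h=n^{-1/6}$. For $k\ge1$ let $J_k=\{z:\ k+1\le|z|\le k+1+8^{-k}\}$. Let $X_i$ be uniform on $[-1,1]$ with probability $1/2$, and uniform on $J_k$ with probability $2^{-k-1}$. Then $g$ is continuous and at least $1/4$ on its support, but unbounded. Given $X_i$, let $Y_i$ be standard normal if $|X_i|>1$. Otherwise let it have a fixed smooth density with compact support not containing $0$. Finally, take $K$ proportional to $\mathbf 1_{[-1,1]}+\sum_k16^{-k}\mathbf 1_{4^kJ_k}$.

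All the other conditions hold, and $f$ vanishes near $(0,0)$, so part (i) would give $\hat f(0|0)=O_p(h^2)$. Now for bounded $\varphi$, the average $(nh)^{-1}\sum_i\varphi(U_i)$ has variance $O(h^4)$. Its mean is zero for $\varphi=v$, bounded away from zero for $\varphi=v^2$, and at most $1/4+\sup|v|$ for $\varphi=K$. Hence the argument of Step 1 below, with $\lambda_n=0$, puts all the $n\tau_i$ in $[2/3,2]$ with probability tending to one. Along the subsequence $h=4^{-k}$ we therefore have, with probability tending to one,

$$C\hat f(0|0)\ge n^{-1}\sum_{i=1}^n\mathbf 1\{X_i\in J_k\}K(V_i).$$

The right side has mean of exact order $h^{3/2}$ and standard deviation $O(h^3)$. Thus part (i) fails.

## Appendix: Proofs

Throughout, $n$ is large and $\mathrm{Cov}(A,B)=E(AB)-E(A)E(B)$, also for complex variables. For a function $\varphi$ we write $M_n[\varphi]=(nh)^{-1}\sum_{i=1}^n\varphi(U_i)$. By B.1, the function $v$ is bounded and integrable, with $\int v=0$. Three elementary lemmas are proved at the end.

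*Proof of the theorem*

**Step 1: replacing the weights.** Let $T=(2\sup|v|)^{-1}$. For $|\lambda|\le T$ we have $1/2\le1+\lambda v\le3/2$. On this interval define

$$G_n(\lambda)=\int\frac{v}{1+\lambda v}\,g_n,\qquad \hat G_n(\lambda)=M_n\Big[\frac v{1+\lambda v}\Big].$$

The derivative of $v/(1+\lambda v)$ in $\lambda$ is at most $-\frac49v^2$. By dominated convergence and Lemma 2, both $\int v^2g_n$ and $M_n[v^2]$ tend to $g(x)\int v^2>0$, the latter in probability. So there is $\kappa>0$ such that $G_n'\le-\kappa$ on $[-T,T]$ and, with probability tending to one, $\hat G_n'\le-\kappa$ there as well.

Since $G_n(0)\to g(x)\int v=0$, the function $G_n$ has a zero $\lambda_n\to0$. This is (3). Lemma 2 now gives $\hat G_n(\lambda_n)=o_p(1/r)$. Hence, with probability tending to one, $\hat G_n$ has a zero $\hat\lambda\in[-T,T]$ with

$$|\hat\lambda-\lambda_n|\le|\hat G_n(\lambda_n)|/\kappa=o_p(1/r).$$

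The numbers $\tau_i=n^{-1}\{1+\hat\lambda v(U_i)\}^{-1}$ are the RNW weights. Indeed, they are positive, $\sum\tau_iv(U_i)=0$, and $\sum\tau_i=1-\hat\lambda\sum\tau_iv(U_i)=1$. Any different $\tau'$ satisfying (1) has $\sum\log(\tau_i'/\tau_i)<\sum(\tau_i'/\tau_i-1)=0$.

It follows that $n\tau_iK(U_i)=K_n(U_i)\{1+o_p(1/r)\}$, uniformly in $i$. All terms in (2) are nonnegative, so a factor $1+o_p(1/r)$ can be taken out of each of the two sums. Moreover, $M_n[K_n]=D_n+o_p(1/r)$ by Lemma 2, and $D_n\to g(x)>0$. Therefore

$$\hat f(y|x)=\tilde f\,\{1+o_p(1/r)\}. \tag{5}$$

**Step 2: the bias.** Put $p_n=K_ng_n/D_n$. This is a probability density, and by (3) it has mean zero. Also $p_n\le CK$ and $p_n\to K$ pointwise. With $F(s,t)=f(y+t|x+s)$,

$$E\tilde f=\iint p_n(u)K(w)F(hu,hw)\,du\,dw.$$

Fix a small $\eta>0$. Let $a(t)=f^{(1,0)}(y+t|x)$ for $|t|\le\eta$, and $a(t)=0$ otherwise. Taylor's formula, first in $s$ and then for $F(0,t)$ in $t$, gives

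$$\begin{aligned}R(s,t)&:=F(s,t)-f(y|x)-s\,a(t)-tf^{(0,1)}(y|x)\\&=\tfrac12s^2f^{(2,0)}(y|x)+\tfrac12t^2f^{(0,2)}(y|x)+o(s^2+t^2)\end{aligned}$$

as $(s,t)\to0$. The function $a$ is bounded, because $0\le F(\pm\eta,t)\le C\pm\eta a(t)$ for $|t|\le\eta$. By Lemma 3, $F$ is bounded outside a set that contributes nothing to the integrals. Hence the bound $|R(s,t)|\le C(s^2+t^2)$ holds away from the origin as well as near it.

The terms linear in $s$ and $t$ integrate to zero, since $p_n$ and $K$ have mean zero. Dominated convergence, applied to $h^{-2}R(hu,hw)$, yields

$$E\tilde f-f(y|x)=\iint p_n(u)K(w)R(hu,hw)\,du\,dw=\mathrm{Bias}+o(h^2). \tag{6}$$

**Step 3: the limit law.** Write $r\tilde f=\sum_{i=1}^n\xi_i$, where $\xi_i=K_n(U_i)K(V_i)/(rD_n)$. With $Z_i=K(U_i)K(V_i)$ we have

$$0\le\xi_i\le CZ_i/r\le C/r,\qquad EZ_1\le Ch^2.$$

Thus $n(E\xi_1)^2\le Ch^2\to0$. By dominated convergence,

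$$nE\xi_1^2=D_n^{-2}\iint K_n^2(u)K^2(w)g_n(u)F(hu,hw)\,du\,dw\to\sigma^2.$$

Fix a real $\theta$, on which $C$ may now depend, and put $e_k=\exp(\mathrm i\theta\xi_k)$ and $\chi=Ee_1$. Since $|\xi_1|\le C/r\to0$, the variable $\xi_1-E\xi_1$ has characteristic function $1-\theta^2\sigma^2/(2n)+o(1/n)$. Consequently

$$\exp(-\mathrm i\theta nE\xi_1)\,\chi^n\to\exp(-\theta^2\sigma^2/2). \tag{7}$$

It remains to compare $\chi^n$ with $EP_n$, where $P_k=e_1\cdots e_k$ and $P_0=1$. We have $EP_k-\chi EP_{k-1}=\mathrm{Cov}(P_{k-1},e_k)$ and $|\chi|\le1$. Telescoping twice,

$$|EP_n-\chi^n|\le\sum_{k=1}^n|\mathrm{Cov}(P_{k-1},e_k)|\le\sum_{1\le l<k\le n}|\mathrm{Cov}(P_l-P_{l-1},\,e_k-1)|. \tag{8}$$

The two variables in the last covariance are bounded in modulus by $CZ_l/r$ and $CZ_k/r$. Let $j=k-l$. Using either Lemma 1(i) or these bounds directly, the covariance is at most

$$Cr^{-2}\min\{\alpha(j),\ E(Z_1Z_{1+j})+h^4\}.$$

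Conditioning on $(X_1,X_{1+j})$, and using B.3 and then Lemma 2, we get

$$E(Z_1Z_{1+j})\le Ch^2E\{K(U_1)K(U_{1+j})\}\le Ch^4+Ch^2\min\{h,\alpha(j)\}.$$

Each lag $j$ occurs at most $n$ times in (8), and $n/r^2=h^{-2}$. Hence, by Lemma 1(ii),

$$|EP_n-\chi^n|\le Ch^{-2}\sum_{j\ge1}\min\{h^4,\alpha(j)\}+C\sum_{j\ge1}\min\{h,\alpha(j)\}\to0.$$

Together with (7), this proves that $r(\tilde f-E\tilde f)\to\mathcal N(0,\sigma^2)$ in distribution.

In particular $\tilde f=O_p(1)$, so (5) gives $r\{\hat f(y|x)-\tilde f\}=o_p(1)$. Since $rh^2=(nh^6)^{1/2}$ is bounded, (6) gives $r\{E\tilde f-f(y|x)-\mathrm{Bias}\}\to0$. This proves (ii), and (i) follows from (ii). ∎

**Auxiliary results**

Part (i) of the first lemma is classical (VOLKONSKII and ROZANOV, 1959). We include its proof for completeness.

LEMMA 1. *(i) If $A$ and $B$ are complex variables of modulus at most one, measurable with respect to $\mathcal F_1^k$ and $\mathcal F_{k+j}^\infty$ respectively, then $|\mathrm{Cov}(A,B)|\le16\alpha(j)$.*

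*(ii) Under* B.5, $\sum_{j\ge0}\min\{\varepsilon^2,\alpha(j)\}=o(\varepsilon)$ *as $\varepsilon\downarrow0$.*

PROOF: (i) If $A$ and $B$ take values in $[0,1]$, then

$$\mathrm{Cov}(A,B)=\int_0^1\!\!\int_0^1\mathrm{Cov}(\mathbf 1\{A>s\},\mathbf 1\{B>t\})\,ds\,dt,$$

which is at most $\alpha(j)$ in modulus. In general, split the real and imaginary parts into positive and negative parts.

(ii) Fix $b>0$. The terms with $j\le b/\varepsilon$ contribute at most $b\varepsilon+\varepsilon^2$, and the others contribute $o(\varepsilon)$ by B.5. Since $b$ is arbitrary, the claim follows. ∎

LEMMA 2. *Assume* B.2(i), B.4 *and* B.5. *If $\varphi_n$ are non-random real functions with $|\varphi_n|\le C$ and $\int|\varphi_n|\le C$, then $E|\varphi_n(U_1)|\le Ch$,*

$$|\mathrm{Cov}(\varphi_n(U_1),\varphi_n(U_{1+j}))|\le C\min\{h,\alpha(j)\}\quad(j\ge0),$$

*and $M_n[\varphi_n]=\int\varphi_ng_n+o_p(1/r)$.*

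PROOF: The first claim holds because $U_1$ has density $hg_n\le Ch$. The covariance is at most $2\sup|\varphi_n|\,E|\varphi_n(U_1)|\le Ch$, and at most $C\alpha(j)$ by Lemma 1(i). Thus $M_n[\varphi_n]$ has mean $\int\varphi_ng_n$ and variance at most $Cr^{-2}\sum_{j\ge0}\min\{h,\alpha(j)\}$. This is $o(r^{-2})$ by Lemma 1(ii). ∎

LEMMA 3. *Under* B.3 *and* B.5, *$f(y'|x')\le C$ for almost every $(x',y')$ with $g(x')>0$.*

PROOF: Choose a bounded interval $I$ with $P(Y_1\in I)>0$. For bounded intervals $A$ and $B$, Condition B.3 gives

$$P(X_1\in A,\ Y_1\in B,\ Y_j\in I)\le C\,|I|\,|B|\,P(X_1\in A).$$

As $j\to\infty$, the left side tends to $P(X_1\in A,Y_1\in B)P(Y_1\in I)$. Hence $P(X_1\in A,Y_1\in B)\le C|B|P(X_1\in A)$ for all such $A$ and $B$, which is the claim. ∎
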